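# A SUBEXPONENTIAL APPROXIMATION METHOD FOR A CLASS OF SPARSE $P_0$ COMPLEMENTARITY PROBLEMS WITH NON-LIPSCHITZIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complementarity problem with $F(x)=Mx+Bx^p+q$ can be solved by a globally convergent smoothing Newton method whenever $M$ is a $P_0$-matrix. We bound the work needed to solve it approximately when $M$ is a sparse integer $P_0$-matrix. Suppose that the entries of $M$ and $q$, the reciprocal of the tolerance, and the size of the approximate solutions are polynomially bounded in the dimension $n$. If each row of $M$ has at most $\Delta$ off-diagonal nonzeros, then $\exp(O(\sqrt{n\Delta}\log^2n))$ operations suffice. The bound remains subexponential if $M$ has $n^{2-\Omega(1)}$ nonzeros in any pattern. Linear complementarity problems are included, and no bound on the handicap or the condition number of $M$ is assumed. The main tool is a structural theorem: if all cuts of an integer $P_0$-matrix with polynomially bounded entries have large rank, then its smoothed Jacobians are quasi-polynomially conditioned. For $P$-matrices of this kind, a linear complementarity problem with polynomially bounded data and solutions, and randomly perturbed $q$, is solved exactly in quasi-polynomial time with high probability.

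**Key words.** complementarity problems, $P_0$-matrix, non-Lipschitzian functions, smoothing Newton method, subexponential algorithm, expansion

**AMS subject classifications.** 90C33, 90C60, 65H10, 15A12

## 1. Introduction

Let $M$ be an $n\times n$ $P_0$-matrix, that is, a matrix whose principal minors are all nonnegative. (If they are all positive, $M$ is a $P$-matrix.) Let $B=\operatorname{diag}(B_i)$ with $B_i>0$, and let $p\in(0,1)$ and $q\in\mathbb R^n$. Motivated by reaction–diffusion problems with a free boundary, Zhou, Caccetta, and Teo [20] studied the problem

$$x\ge0,\qquad F(x):=Mx+Bx^p+q\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

They proved that it has a unique solution and that a smoothing Newton method of the type in [15] converges to it from every starting point. This weakened the $H$-matrix assumption of Alefeld and Chen [1]. The global convergence proof is by compactness, so it does not say whether the $P_0$ property allows (1.1) to be solved faster than by exhaustive search. The following example shows the difficulty.

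*Example 1.* Up to a scaling of the columns, the Jacobians of a smoothed reformulation of (1.1) have the form

$$J(s)=M\operatorname{diag}(s)+I-\operatorname{diag}(s),\qquad s\in(0,1)^n. \tag{1.2}$$

Let $M_{i,i+1}=1$, let all other entries be zero, and let $s_i=2/3$. Then $J(s)^{-1}$ has an entry of modulus $3\cdot2^{n-1}$. Thus the usual estimates for a damped Newton method are exponential in $n$, even when the smoothing parameter is fixed.

Little is known even for the linear complementarity problem (LCP). For arbitrary matrices, the LCP on a box is PPAD-complete at inverse-polynomial accuracy; see [2] and its references. For $P$-matrices, the general algorithms take exponential time [6, 18]. Bounds for interior-point and Newton methods depend on the handicap or on related condition measures, which can be exponentially large; see [11], the recent papers [5, 14], and [4] for the related error bounds. Ye [19] approximates stationary points in polynomial time, but an approximate stationary point need not be an approximate solution. Polynomial or subexponential algorithms are known for special structures, such as Hessenberg matrices [8] and simple stochastic games [13]. To our knowledge, no bound $\exp(o(n))$ has been available for $P_0$-matrices with an arbitrary sparse pattern, even on a box, with bounded entries and a fixed tolerance.

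We treat a slightly larger class than (1.1). Let $u_i\in(0,\infty]$, and let $f_i:[0,\infty)\to\mathbb R$ be continuous and nondecreasing with $f_i(0)=0$. Put $F(x)=Mx+(f_i(x_i))_i+q$. We seek $x$ such that, for every $i$,

$$0\le x_i\le u_i,\qquad F_i(x)\ge0\ \text{ if }x_i<u_i,\qquad F_i(x)\le0\ \text{ if }x_i>0. \tag{1.3}$$

For $\tau\in(0,1]$, we call $x$ a *$\tau$-solution* if it solves (1.3) exactly after $q$ is replaced by some $q'$ with $\|q'-q\|_\infty\le\tau$. For (1.1) this implies $\|\min(x,F(x))\|_\infty\le\tau$, which is the stopping test of [20].

**Assumption A.** $M$ is a $P_0$-matrix of order $n\ge2$ with integer entries of modulus at most $\mu$, where $\mu\ge1$. Problem (1.3) has a solution, and a bound $R$ on the maximum norm of its $\tau$-solutions is given. The number $L$ satisfies

$$e^L\ge\max\{n,\ \mu,\ R,\ \|q\|_\infty,\ 1/\tau\}.$$

If all $u_i$ are finite, a solution exists by Brouwer's theorem and we may take $R=\max u_i$. For (1.1) a solution and a finite $R$ always exist (see section 2), although $R$ may be large.

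For $U\subseteq\{1,\dots,n\}$, let $\rho(U)$ be the rank of the submatrix of $M$ with rows in $U$ and columns outside $U$. For $\varphi\in(0,1]$, we call $M$ *$\varphi$-expanding* if

$$\rho(U)\ge\varphi\min\{|U|,\,n-|U|\}\quad\text{for all }U. \tag{1.4}$$

Under Assumption A with $L=O(\log n)$, our results are as follows. All the algorithms are deterministic.

1. If every row has at most $\Delta$ off-diagonal nonzeros, a $\tau$-solution is found in $\exp(O(\sqrt{n\Delta}\log^2n))$ operations. If $M$ has at most $N$ nonzeros, where $N\ge n$, the bound is $\exp(O((nN)^{1/3}\log^2n))$ (Theorem 3.2).
2. If $M$ is $\varphi$-expanding, whether sparse or dense, the bound is $\exp(O(\varphi^{-1}\log^2n))$ (Theorem 3.1).
3. If all $u_i\le R$ and every row has at most $\Delta$ off-diagonal nonzeros, then all but $\gamma n$ of the conditions (1.3) are met to tolerance $\tau$ in $\exp(O(\Delta\gamma^{-1}\log^3n))$ operations (Theorem 3.3).
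4. If $f=0$, $M$ is a $\varphi$-expanding $P$-matrix, and $q$ is perturbed by uniform noise of size $\tau$, then with high probability the *exact* solution is found in $\exp(O(\varphi^{-2}\log^3n))$ operations (Theorem 4.2).

In section 2 we reformulate (1.3) and prove the main structural result: an ill-conditioned smoothed Jacobian exhibits a cut of small rank. In section 3 we apply Newton's method until it meets such a Jacobian, then split the problem and treat the few separating variables by bisection. Section 4 concerns solutions of high accuracy, and section 5 lists what remains open.

Several ingredients are borrowed. Lemma 2.1 is a weak form of a theorem of Rump [17] on the sign-real spectral radius. The log-determinant in Lemma 2.2 is the potential used in scaling problems [9], where spectral gaps are known to control the size of the scaling [12]. Cutting a problem into pieces on which a second method is fast is the strategy of [3, 7], and our count of separating variables follows [10]. Nested bisection is standard; see, for example, [6]. The new ingredient is the link between the $P_0$ property, ranks of cuts, and conditioning.

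We end this section with some notation. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the spectral norm. The unit vectors are $e_i$, and $M_i$ is the $i$th row of $M$, written as a column. We put $C=M-I$ and $a=2n\mu$, so that $\|C\|\le a$ and $\|J(s)\|\le a$ for $s\in[0,1]^n$. A scalar function *has slopes in* an interval if all its difference quotients lie in that interval. An *operation* is a real arithmetic operation, a comparison, an integer part, or an evaluation of one of the scalar functions $\Pi_i$ defined below.

## 2. Some equivalent formulations and their conditioning

For $z_i\in\mathbb R$, let $\Pi_i(z_i)$ be the unique $x_i\in[0,u_i]$ such that $z_i-x_i-f_i(x_i)$ lies in the normal cone of this interval at $x_i$. Then $\Pi_i(0)=0$, and $\Pi_i$ has slopes in $[0,1]$ whether or not $f_i$ is Lipschitzian. In analogy with Robinson's normal map [16], define

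$$E_0(z)=z+C\,\Pi(z)+q.$$

**Proposition 2.1.** *For every $z$, the point $\Pi(z)$ solves (1.3) with $q$ replaced by $q-E_0(z)$. Conversely, if $x$ solves (1.3), then $z=x-Mx-q$ satisfies $\Pi(z)=x$ and $E_0(z)=0$.*

*Proof.* Condition (1.3) says that $-F(x)$ is normal to the box at $x$. For $x=\Pi(z)$ we have $E_0(z)-F(x)=z-x-f(x)$, which is normal. For the converse, note that $z-x-f(x)=-F(x)$. $\square$

Problem (1.1) is uniquely solvable for every $q$ [20, Proposition 2.3]. In that case $E_0$ is a continuous bijection of $\mathbb R^n$, hence a homeomorphism, and the $\tau$-solutions form a bounded set.

For $\varepsilon\in(0,1/2]$, put

$$P(z)=(1-2\varepsilon)\Pi(z)+\varepsilon z,\qquad E(z)=z+C\,P(z)+q. \tag{2.1}$$

Each $P_i$ has slopes in $[\varepsilon,1-\varepsilon]$. Hence, for all $z,z'$,

$$E(z)-E(z')=J(s)(z-z')\quad\text{for some }s\in[\varepsilon,1-\varepsilon]^n. \tag{2.2}$$

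Since $|z_i-2\Pi_i(z_i)|\le|z_i|$, we also have

$$\|E(z)-E_0(z)\|\le\varepsilon a\|z\|. \tag{2.3}$$

Expansion by columns gives, for every $s\in\mathbb R^n$,

$$\det J(s)=\sum_{A\subseteq\{1,\dots,n\}}\det M_{AA}\prod_{i\in A}s_i\prod_{i\notin A}(1-s_i), \tag{2.4}$$

where the empty determinant is $1$. Thus $\det J(s)>0$ on $(0,1)^n$, and $\det J(s)\ge\varepsilon^n$ on $[\varepsilon,1-\varepsilon]^n$. By (2.2), $E$ is injective with closed range. By invariance of domain it is a homeomorphism of $\mathbb R^n$.

**Proposition 2.2.** *Let Assumption A hold, and put $Z=aR+\|q\|+2$ and $\varepsilon=\tau/(2aZ)$. If $\|E(z)\|\le\tau/2$, then $\Pi(z)$ is a $\tau$-solution.*

*Proof.* If $\|E_0(z)\|\le\tau$, then $\Pi(z)$ is a $\tau$-solution, and so

$$\|z\|=\|E_0(z)-C\Pi(z)-q\|<Z. \tag{2.5}$$

On the ball $\|z\|\le Z$ we have $\|E-E_0\|\le\tau/2$. Therefore the set $\{z:\|E(z)\|\le\tau/2\}$ misses the sphere $\|z\|=Z$ and contains a zero of $E_0$, which lies inside the ball. This set is connected because $E$ is a homeomorphism. It thus lies in the ball, and $\|E_0\|\le\tau$ on it. $\square$

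Call $s\in[0,1]^n$ *$\varepsilon$-regular* if $J(s')$ is nonsingular for all $s'\in\mathbb R^n$ with $\|s'-s\|<\varepsilon$. For a $P_0$-matrix, every $s\in[\varepsilon,1-\varepsilon]^n$ is $\varepsilon$-regular. Put

$$\ell=\ln\frac{2n\mu}{\varepsilon},\qquad \kappa(\varepsilon,\varphi)=\exp\Big(\frac{12\,\ell\ln(2n)}{\varphi}\Big).$$

**Theorem 2.1.** *Let $M$ be an integer matrix with entries of modulus at most $\mu$, let $s$ be $\varepsilon$-regular, and let $\varphi\in(0,1]$. If $\|J(s)^{-1}\|>\kappa(\varepsilon,\varphi)$, then a set $U$ violating (1.4) exists and can be found in $O(n^4)$ operations. In particular, if $M$ is a $\varphi$-expanding $P_0$-matrix, then*

$$\|J(s)^{-1}\|\le\kappa(\varepsilon,\varphi)\qquad\text{for all }s\in[\varepsilon,1-\varepsilon]^n.$$

The proof needs two lemmas. Fix an $\varepsilon$-regular $s$, write $S=\operatorname{diag}(s)$ and $J=J(s)=I+CS$, and put

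$$K=J^{-1}C=C(I+SC)^{-1}.$$

Then

$$J^{-1}=I-KS,\qquad J(s+\delta)=J\,\big(I+K\operatorname{diag}(\delta)\big). \tag{2.6}$$

For $v\in\mathbb R^n$, let $D_v=\operatorname{diag}(e^{v_i})$ and $K_v=D_vKD_v^{-1}$.

**Lemma 2.1** (cf. [17]). *There is $w\in\mathbb R^n$ such that all entries of $K_w$ have modulus at most $n/\varepsilon$.*

*Proof.* Let $\nu$ be the largest geometric mean of the numbers $|K_{ij}|$ along a cycle, loops included. A system of difference constraints is solvable when it has no negative cycle. Hence, for every $b>0$ with $b\ge\nu$, there is $w$ with $|K_{ij}|e^{w_i-w_j}\le b$ for all $i,j$. It suffices to show that $\nu\le n/\varepsilon$.

Suppose that $\nu>n/\varepsilon$, and choose $w$ for $b=\nu$. Along an extremal cycle, with vertex set $A$, all entries of $K_w$ have modulus $\nu$. Let $\xi_i$, $i\in A$, be independent and uniform on $[-1,1]$, let $\xi_i=0$ for $i\notin A$, and put $y=K_w\xi$. For $i\in A$, the density of $y_i$ is at most $1/(2\nu)$, so

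$$\Pr(|y_i|\le1/\varepsilon)\le1/(\nu\varepsilon)<1/n.$$

Thus some $\xi$ gives $|y_i|>1/\varepsilon$ for all $i\in A$. Put $\delta_i=-\xi_i/y_i$ on $A$ and $\delta_i=0$ elsewhere. Then $\|\delta\|<\varepsilon$ and $(I+K_w\operatorname{diag}(\delta))y=0$. This matrix is similar to $I+K\operatorname{diag}(\delta)$, so $J(s+\delta)$ is singular by (2.6). This is a contradiction. $\square$

The vector $w$ depends on $s$, and its components may be far apart, as in Example 1. The next lemma shows that this forces its level sets to have small rank.

**Lemma 2.2.** *Let $w$ be any vector as in Lemma 2.1, and let $U_t=\{i:w_i>t\}$. Then, for every $\theta\in\mathbb R$,*

$$\int_\theta^\infty\rho(U_t)\,dt\le6\,\ell\,|U_\theta|. \tag{2.7}$$

*Proof.* Adding a constant to $w$ does not change $K_w$, so we may take $\theta=0$. Put $m=|U_0|$, $w^+=\max(w,0)$, and $w^-=\min(w,0)$. Define

$$g(v)=\tfrac12\ln\det(I+K_v^TK_v),\qquad G(v)=(I+SC)^TD_v^2(I+SC)+C^TD_v^2C.$$

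Since $C=K(I+SC)$, we have $G(v)=(I+SC)^TD_v(I+K_v^TK_v)D_v(I+SC)$. Hence $G(v)$ is positive definite and

$$g(v)=\tfrac12\ln\det G(v)-\sum_iv_i-\ln|\det J|. \tag{2.8}$$

Moreover, $G(v)=\sum_ie^{2v_i}Q_i$, where

$$Q_i=b_ib_i^T+c_ic_i^T,\qquad b_i=(1-s_i)e_i+s_iM_i,\qquad c_i=M_i-e_i.$$

We estimate $g(w^+)-g(0)$ from both sides.

*Upper bound.* For $i\ne j$, (2.8) gives

$$\partial_i\partial_jg=-2e^{2v_i+2v_j}\operatorname{tr}(G^{-1}Q_iG^{-1}Q_j)\le0.$$

Thus $g$ is submodular, and in particular $g(w^+)+g(w^-)\le g(w)+g(0)$.

The matrices $K_w$ and $K_{w^-}$ differ only in the rows and columns indexed by $U_0$, so their difference has rank at most $2m$. Their singular values, in decreasing order, therefore satisfy $\sigma_{j+2m}(K_w)\le\sigma_j(K_{w^-})$. Since $g(v)=\frac12\sum_j\ln(1+\sigma_j(K_v)^2)$ and $\|K_w\|_2\le n^2/\varepsilon$, we obtain

$$g(w^+)-g(0)\le g(w)-g(w^-)\le m\ln(2n^4/\varepsilon^2). \tag{2.9}$$

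*Lower bound.* We have $e_i=b_i-s_ic_i$ and $M_i=b_i+(1-s_i)c_i$. By the Cauchy–Schwarz inequality,

$$\tfrac13(e_ie_i^T+M_iM_i^T)\preceq Q_i\preceq3(e_ie_i^T+M_iM_i^T). \tag{2.10}$$

In particular, $\|G(0)\|_2\le6n^2\mu^2$.

Give the two vectors $e_i$ and $M_i$ the weight $w_i$. Go through these vectors for $i\in U_0$ in order of decreasing weight, and keep each one that is independent of those already kept. Let $y_1,\dots,y_d$ be the kept vectors and $\omega_1,\dots,\omega_d$ their weights; here $d\le2m$. For $t\ge0$, the number of kept vectors of weight greater than $t$ is

$$\dim\operatorname{span}\{e_i,M_i:i\in U_t\}=|U_t|+\rho(U_t).$$

Integration over $t$ yields

$$\sum_j\omega_j=\sum_iw_i^++\int_0^\infty\rho(U_t)\,dt. \tag{2.11}$$

By (2.10), $G(w^+)\succeq\frac13\sum_je^{2\omega_j}y_jy_j^T$. The $y_j$ are independent integer vectors, so their Gram determinant is at least $1$. Hence the product of the $d$ largest eigenvalues of $G(w^+)$ is at least $3^{-d}\exp(2\sum_j\omega_j)$.

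All eigenvalues of $G(0)^{-1}G(w^+)$ are at least $1$, because $G(w^+)\succeq G(0)$. By the minimax principle, the $j$th largest of them is also at least the $j$th largest eigenvalue of $G(w^+)$ divided by $\|G(0)\|_2$. Consequently,

$$\frac{\det G(w^+)}{\det G(0)}\ge(18n^2\mu^2)^{-d}\exp\Big(2\sum_j\omega_j\Big).$$

Together with (2.8) and (2.11), this gives

$$g(w^+)-g(0)\ge\int_0^\infty\rho(U_t)\,dt-m\ln(18n^2\mu^2). \tag{2.12}$$

Now (2.7) follows from (2.9), (2.12), and $\ln(36n^6\mu^2/\varepsilon^2)\le6\ell$. $\square$

*Proof of Theorem 2.1.* The numbers $e^{w_i}$ of Lemma 2.1 can be computed by the Bellman–Ford algorithm in multiplicative form. The ranks $\rho(U_t)$ of the fewer than $n$ nontrivial level sets then cost $O(n^4)$ operations. It suffices to show that $\|J^{-1}\|\le\kappa(\varepsilon,\varphi)$ if all level sets satisfy (1.4).

Let $\theta_0$ be a median of the $w_i$, and put

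$$\lambda=6\ell/\varphi,\qquad h(\theta)=\int_\theta^\infty|U_t|\,dt=\sum_i\max(w_i-\theta,0).$$

For $t\ge\theta_0$ we have $|U_t|\le n/2$, and so $\rho(U_t)\ge\varphi|U_t|$. Lemma 2.2 then gives $h(\theta)\le\lambda|U_\theta|$ for $\theta\ge\theta_0$. Thus $h(\theta_0)\le\lambda n/2$, and $h'\le-h/\lambda$ almost everywhere on $[\theta_0,\infty)$. It follows that $h(\theta_0+\lambda\ln n)\le\lambda/2$, and therefore

$$\max_iw_i\le\theta_0+\lambda(\ln n+\tfrac12).$$

Replacing $M$ by $M^T$ preserves the regularity of $s$ and replaces $K$ by $K^T$, for which $-w$ is as in Lemma 2.1. The level sets of $-w$ are the complements of those of $w$, and the corresponding submatrices are transposes of each other. The same argument thus gives $\min_iw_i\ge\theta_0-\lambda(\ln n+\frac12)$.

Hence $|K_{ij}|\le(n/\varepsilon)e^{\lambda(2\ln n+1)}$, and by (2.6),

$$\ln\|J^{-1}\|\le2\ell+\lambda(2\ln n+1)\le\frac\ell\varphi(12\ln n+8)\le\ln\kappa(\varepsilon,\varphi).\qquad\square$$

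*Remark 1.* (a) The number $\kappa(\varepsilon,\varphi)$ increases with $n$, so Theorem 2.1 applies to principal submatrices with the same constant.

(b) The factor $1/\varphi$ in the exponent is necessary. Let $n\ge4$ be even, and add the entry $M_{n1}=-1$ to the matrix of Example 1. The result is a $(2/n)$-expanding $P_0$-matrix. Take $s_i=1-\varepsilon$ for $i\le n/2$ and $s_i=\varepsilon$ otherwise. Then $J=(M+D)S$ with $D=S^{-1}-I$ and $\det(M+D)=2$. The $(1,n/2)$ entry of $J^{-1}$ has modulus at least $\frac12((1-\varepsilon)/\varepsilon)^{n/2}$.

## 3. A subexponential algorithm

We first describe the Newton method. For $t>0$, let $\bar P_i$ be the piecewise linear interpolant of $P_i$ on the grid $t\mathbb Z$, and define

$$P_i^t(z_i)=\frac1t\int_{z_i-t/2}^{z_i+t/2}\bar P_i(\xi)\,d\xi,\qquad E^t(z)=z+CP^t(z)+q.$$

The value and the derivative of $P_i^t$ are computed from three values of $P_i$. The derivative is Lipschitzian with constant $1/t$, and it lies in any interval that contains the slopes of $P_i$. Also $|P_i^t-P_i|\le t$, so $\|E^t-E\|\le at$.

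**Algorithm 3.1.** The input is a map $E$, a threshold $\kappa\ge1$, and a tolerance $\delta>0$.

**Step 0.** Set $z:=0$, $r:=\|E(0)\|$, and $\alpha:=1/(16a^2\kappa^2)$.

**Step 1.** If $r\le\delta$, return $z$. Otherwise set $t:=r/(8a)$.

**Step 2.** Repeat the following $\lceil5/\alpha\rceil$ times. Compute $J(s)=(E^t)'(z)$. If $\|J(s)^{-1}\|>\kappa$, stop and *report* $s$. Otherwise set $z:=z-\alpha J(s)^{-1}E^t(z)$.

**Step 3.** Set $r:=r/2$ and go to Step 1.

**Lemma 3.1.** *After $O(a^2\kappa^2\log(2+\|E(0)\|/\delta))$ Newton steps, Algorithm 3.1 either reports a vector $s$ or returns $z$ with $\|E(z)\|\le\delta$.*

*Proof.* We show by induction that $\|E(z)\|\le r$ in Step 1. If so, then $\beta:=\|E^t(z)\|\le2r$ at the start of Step 2. While $\beta\le2r$, Taylor's formula shows that one step produces a residual of norm at most

$$(1-\alpha)\beta+\frac{a}{2t}(\alpha\kappa\beta)^2\le(1-\alpha+8a^2\kappa^2\alpha^2)\beta=(1-\alpha/2)\beta.$$

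At the end of Step 2 we therefore have $\|E(z)\|\le2re^{-5/2}+r/8\le r/2$. $\square$

The main algorithm maintains a partition of the indices into a set $X$ and an ordered list of *blocks*, such that

$$M_{ij}=0\quad\text{whenever the block of }i\text{ precedes the block of }j. \tag{3.1}$$

If the variables outside a block $Y$ are fixed, the components $E_i$, $i\in Y$, form a map of the type (2.1) with the $P_0$-matrix $M_{YY}$. Algorithm 3.1 can be applied to this map.

Number the indices so that $X=\{1,\dots,k\}$. For a target tolerance $\delta\in(0,1]$, put

$$\Gamma=a(n\mu/\varepsilon)^n,\qquad r_j=(2\Gamma)^j\max\{1,\|q\|\},\qquad\delta_j=(2\Gamma)^{-j}\delta.$$

The procedure $\mathrm{Solve}(j)$ receives values $z_1,\dots,z_j$ of modulus at most $r_j$ and computes the other components of $z$.

- $\mathrm{Solve}(k)$ applies Algorithm 3.1 to the blocks in their order, with threshold $\kappa(\varepsilon,\varphi)$ and tolerance $\delta_k$.
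- For $1\le j\le k$, $\mathrm{Solve}(j-1)$ starts with the interval $[-r_j,r_j]$. It sets $z_j$ to the midpoint and calls $\mathrm{Solve}(j)$. If the result satisfies $|E_j(z)|\le\delta_{j-1}$, it returns $z$. Otherwise it repeats this with the lower half of the interval if $E_j(z)>0$, and with the upper half if $E_j(z)<0$.

**Algorithm 3.2.** The parameters are $\varphi\in(0,1]$ and an integer $\Delta\ge1$.

**Step 0.** Let $X$ consist of the indices of the rows with more than $\Delta$ off-diagonal nonzeros. Let the remaining indices form one block.

**Step 1.** Call $\mathrm{Solve}(0)$. If it returns $z$, output $z$ and stop. If Algorithm 3.1 makes a report on some block $Y$, abandon all calls and go to Step 2.

**Step 2.** Apply Theorem 2.1 to $M_{YY}$ to find $U\subset Y$ with

$$\operatorname{rank}M_{U,Y\setminus U}<\varphi\min\{|U|,|Y\setminus U|\}.$$

Let $W\subseteq Y\setminus U$ index the nonzero columns of $M_{U,Y\setminus U}$.

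**Step 3.** Move $W$ to $X$. Replace $Y$ by $U$, followed by $Y\setminus(U\cup W)$ if this set is nonempty. Go to Step 1.

**Lemma 3.2.** *Property (3.1) is preserved, Step 3 is executed fewer than $n$ times, and it adds at most $\Delta\varphi n\log_2n$ indices to $X$ in total.*

*Proof.* The first claim follows from the choice of $W$. Each split replaces a block of at least two elements by one or two disjoint proper subsets. By induction on its size, a block $Y$ and its descendants are therefore split at most $|Y|-1$ times.

Every nonzero column of $M_{U,Y\setminus U}$ has a nonzero entry in some row of a fixed row basis. Hence

$$|W|\le\Delta\operatorname{rank}M_{U,Y\setminus U}\le\Delta\varphi\min\{|U|,|Y\setminus U|\}.$$

Charge $\Delta\varphi$ to each index in the smaller of $U$ and $Y\setminus U$. A charged index either enters $X$ or lies in a new block of size at most $|Y|/2$. It is thus charged at most $\log_2n$ times. $\square$

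**Lemma 3.3.** *Suppose that $\ell$, $\ln(1/\delta)$, and $\ln r_0$ are $O(L)$. Unless a report interrupts it, $\mathrm{Solve}(j)$ returns $z$ with $|E_i(z)|\le\delta_j$ for all $i>j$. Each call of $\mathrm{Solve}(j-1)$ makes $O(n^2L)$ calls of $\mathrm{Solve}(j)$, and each call of $\mathrm{Solve}(k)$ costs $\exp(O(\varphi^{-1}L\log n))$ operations.*

*Proof.* For $s\in[\varepsilon,1-\varepsilon]^n$, all minors of $J(s)$ have modulus at most $(n\mu)^n$. Its principal minors are at least $\varepsilon^n$, by (2.4) applied to principal submatrices. By Cramer's rule, the inverse of every principal submatrix has norm at most $(n\mu/\varepsilon)^n=\Gamma/a$.

Consider $\mathrm{Solve}(k)$. By (3.1), later blocks do not affect the residuals of earlier ones, so correctness follows from Lemma 3.1. Suppose that the variables already fixed are bounded by $b\ge r_0$. Since $E(0)=q$, the next block has initial residual at most $2ab$, and the vector returned for it has norm at most $(\Gamma/a)(2ab+1)\le3\Gamma b$. All initial residuals are thus at most $2a(3\Gamma)^nr_0$. The logarithm in Lemma 3.1 is therefore $O(n^2L)$, which gives the stated cost.

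Now assume the claim for $\mathrm{Solve}(j)$, and fix $z_1,\dots,z_{j-1}$. For $\xi\in\mathbb R$, let $z(\xi)$ be the unique point with these first components, with $z_j=\xi$, and with $E_i=0$ for $i>j$. Put $\psi(\xi)=E_j(z(\xi))$. By (2.2) and Schur's formula, each difference quotient of $\psi$ is the ratio of the principal minors of some $J(s)$ on $\{j,\dots,n\}$ and $\{j+1,\dots,n\}$. Hence $\psi$ has slopes in $[1/\Gamma,\Gamma]$.

The residual at $(z_1,\dots,z_{j-1},0,\dots,0)$ is at most $2ar_{j-1}$. The zero $\xi^*$ of $\psi$ therefore satisfies $|\xi^*|\le2\Gamma r_{j-1}=r_j$.

For $z_j=\xi$, the point $z$ returned by $\mathrm{Solve}(j)$ is within $\Gamma\delta_j/a$ of $z(\xi)$. Thus

$$|E_j(z)-\psi(\xi)|\le\Gamma\delta_j=\delta_{j-1}/2.$$

If the stopping test fails, then $E_j(z)$ and $\psi(\xi)$ have the same sign, so the retained half contains $\xi^*$. The test succeeds at the latest when $|\xi-\xi^*|\le\delta_j$. This takes $O(\log(2r_j/\delta_j))=O(n^2L)$ steps. $\square$

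In the rest of this section, $\varepsilon$ is as in Proposition 2.2 and $\delta=\tau/2$. The hypothesis of Lemma 3.3 then holds.

**Theorem 3.1.** *Let Assumption A hold, and let $M$ be $\varphi$-expanding. Then Algorithm 3.1 with $\kappa=\kappa(\varepsilon,\varphi)$ yields a $\tau$-solution in $\exp(O(\varphi^{-1}L\log n))$ operations.*

*Proof.* By Theorem 2.1 no report occurs. Apply Lemma 3.1 and Proposition 2.2. $\square$

**Theorem 3.2.** *Let Assumption A hold with $L\le n$.*

(i) *If every row of $M$ has at most $\Delta$ off-diagonal nonzeros, where $\Delta\ge1$, then a $\tau$-solution can be computed in*

$$\exp\big(O(\sqrt{n\Delta L}\,\log^{3/2}n)\big)\ \text{ operations.}$$

(ii) *If $M$ has at most $N$ nonzeros, where $N\ge n$, then a $\tau$-solution can be computed in*

$$\exp\big(O((nNL)^{1/3}\log^{3/2}n)\big)\ \text{ operations.}$$

*The implied constants are absolute.*

*Proof.* Run Algorithm 3.2 with $\varphi=\sqrt{L/(n\Delta\log_2n)}\le1$. By Lemma 3.3 and Proposition 2.2, its output $z$ gives the $\tau$-solution $\Pi(z)$. Let $k_0$ be the size of $X$ in Step 0. By Lemmas 3.2 and 3.3, the logarithm of the total cost is

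$$O\big(\varphi^{-1}L\log n+(k_0+\Delta\varphi n\log n)\log n\big)=O\big(k_0\log n+\sqrt{n\Delta L}\,\log^{3/2}n\big).$$

In case (i), $k_0=0$. In case (ii), choose $\Delta=\lceil(N^2/(nL))^{1/3}\rceil$. Since $N^2\ge nL$, we have $k_0\le N/\Delta\le(nNL)^{1/3}$ and $\sqrt{n\Delta L}\le\sqrt2\,(nNL)^{1/3}$. $\square$

**Theorem 3.3.** *Let Assumption A hold with $u_i\le R$ for all $i$, let every row of $M$ have at most $\Delta\ge1$ off-diagonal nonzeros, and let $\gamma\in(0,1)$. In $\exp(O(\Delta\gamma^{-1}L\log^2n))$ operations one can find a point of the box which, for some $q'$ with $\|q'-q\|\le\tau$ in place of $q$, satisfies (1.3) for all but $\gamma n$ indices.*

*Proof.* Take $\varphi=\gamma/(\Delta\log_2n)$. In Step 1 of Algorithm 3.2, fix $z_i=0$ for $i\in X$ and call only $\mathrm{Solve}(k)$. Lemmas 3.2 and 3.3 give $|X|\le\gamma n$ and the stated cost. The equations outside $X$ are those of the problem obtained by deleting the indices in $X$. This problem is posed on a bounded box, so Proposition 2.2 applies to it with the same $a$, $Z$, and $\varepsilon$. $\square$

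*Remark 2.* Let $M$ have the pattern of the $(2d+1)$-point stencil on a cubic grid in a fixed dimension $d$, with all entries between neighbors nonzero. The isoperimetric inequality for the grid and the row-basis argument of Lemma 3.2 show that $M$ is $\Omega(n^{-1/d})$-expanding. For $L=O(\log n)$, Theorem 3.1 then gives the bound $\exp(O(n^{1/d}\log^2n))$. For $d=3$ this exponent is much smaller than the size $n^{2/3}$ of a balanced separator.

## 4. Solutions of high accuracy

For expanding matrices we can go beyond $\tau$-solutions. The first result concerns the distance to the solution of (1.1). Its expansion hypothesis holds with $\varphi=1$ if no minor of $M$ with disjoint row and column sets vanishes.

**Theorem 4.1.** *Let $M$ be an integer $P_0$-matrix of order $n\ge2$ with entries of modulus at most $\mu$, all of whose principal submatrices are $\varphi$-expanding. Let $x^*$ solve (1.1), and let $R\ge\max\{1,\|x^*\|\}$ be given. Suppose that*

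$$e^L\ge\max\{n,\ \mu,\ R,\ \|q\|,\ 1/(p\min_iB_i)\}.$$

*For $\delta\in(0,1/2)$, a point within distance $\delta$ of $x^*$ can be computed in $\exp(O(\varphi^{-1}L\log n))\log(1/\delta)$ operations.*

*Proof.* Replace $B_ix_i^p$ for $x_i\ge R$ by its tangent at $R$. The point $x^*$ remains a solution. The new functions $f_i$ have slopes at least $\beta=pR^{p-1}\min_iB_i$. Hence each $\Pi_i$ has slopes in $[0,1-\varepsilon]$, where $\varepsilon=\min\{\beta,1\}/2$, and $\ell=O(L)$.

By (2.4), $\det J(s)>0$ on $[0,1-\varepsilon]^n$. Each entry of $J(s)^{-1}$ is linear-fractional in each $s_i$, so its modulus is largest at a vertex of this cube. At a vertex with support $A$, the matrix $J(s)$ is block triangular with diagonal blocks $J(s)_{AA}$ and $I$. Theorem 2.1, applied to $M_{AA}$, gives $\|J(s)^{-1}\|\le2a\kappa(\varepsilon,\varphi)$ there. Thus $\|J(s)^{-1}\|\le\kappa:=2na\kappa(\varepsilon,\varphi)$ on the whole cube.

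The proof of Lemma 3.1 applies unchanged with $\Pi$ and $E_0$ in place of $P$ and $E$. Algorithm 3.1 therefore finds $z$ with $\|E_0(z)\|\le\delta/\kappa$ within the stated cost. If $z^*$ is the zero of $E_0$, then $\|\Pi(z)-x^*\|\le\|z-z^*\|\le\delta$. $\square$

The second result concerns the exact solution of the LCP. The matrix is not perturbed.

**Theorem 4.2.** *Let Assumption A hold with $f=0$, and let $M$ be a $\varphi$-expanding $P$-matrix. Let $e^{-L}\le\gamma<1$, and let $\tilde q$ be uniformly distributed on $q+[-\tau,\tau]^n$. There is a deterministic algorithm that uses $\exp(O(\varphi^{-2}L\log^2n))$ operations and, with probability at least $1-\gamma$, returns the exact solution of (1.3) with $\tilde q$ in place of $q$.*

*Proof.* By (2.4), $\det J(s)>0$ on $[0,1]^n$, so $E_0$ is a piecewise affine homeomorphism. Almost everywhere its Jacobian is $J(s(z))$, where $s_i(z)\in\{0,1\}$ indicates whether $0<z_i<u_i$. The desired solution is $\Pi(z^*)$, where $E_0(z^*)=q-\tilde q$. The random point $z^*$ has density $(2\tau)^{-n}\det J(s(z))$ on

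$$\Omega=\{z:\|E_0(z)\|\le\tau\}.$$

By (2.5), $\|z\|<Z$ on $\Omega$.

We first show that $z^*$ is usually far from the kinks of $E_0$ and that $s(z^*)$ is usually regular. Put $\eta=\gamma\tau/(2na(Z+4))$. Let $\chi_i(z_i)$ be $1$ if $z_i$ is within $\eta$ of $0$ or of $u_i$, and $0$ otherwise. Define scalar functions $\xi_i,\zeta_i$, vanishing at $0$, by

$$\xi_i'=\eta(1-s_i)+s_i\chi_i,\qquad\zeta_i'=\eta s_i+(1-s_i)\chi_i,$$

and let $H(z)=E_0(z)+M\xi(z)+\zeta(z)$. For any $z,z'$ we have $H(z)-H(z')=J(s')D(z-z')$ with $s'\in[0,1]^n$ and a positive diagonal matrix $D$. Hence $H$ is injective. On $\Omega$ we have $\|H-E_0\|\le a\eta(Z+4)=\gamma\tau/(2n)$. The change of variables formula gives

$$\mathbb E\,\frac{\det H'(z^*)}{\det J(s(z^*))}=\frac{\operatorname{vol}H(\Omega)}{(2\tau)^n}\le\Big(1+\frac\gamma{2n}\Big)^n\le1+\gamma. \tag{4.1}$$

Write $s=s(z^*)$. The $i$th column of $J(s)$ is either $e_i$ or $Me_i$. The $i$th column of $H'(z^*)$ is $1+\chi_i$ times that vector plus $\eta$ times the other one. Expanding by columns, we obtain

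$$\frac{\det H'(z^*)}{\det J(s)}\ge1+\sum_i\chi_i(z_i^*)+\Theta,\qquad\Theta:=\sum_{v\in\{0,1\}^n,\ v\ne s}\eta^{|v-s|}\,\frac{\det J(v)}{\det J(s)},$$

where $|v-s|$ is the Hamming distance. By (4.1) and Markov's inequality, with probability at least $1-\gamma$ all $\chi_i(z_i^*)$ vanish and $\Theta<1$. Assume this event from now on.

Let $\|s'-s\|<\eta/2$, and write $s_i'=(1-\theta_i)s_i+\theta_i(1-s_i)$. Then $|\theta_i|<\eta/2$ and $|\theta_i/(1-\theta_i)|\le\eta$. Formula (2.4) gives

$$\det J(s')\ge(1-\Theta)\det J(s)\prod_i(1-\theta_i)>0.$$

So $s$ is $(\eta/2)$-regular, and Theorem 2.1 yields

$$\|J(s)^{-1}\|\le\kappa_1:=\kappa(\eta/2,\varphi)=\exp(O(\varphi^{-1}L\log n)).$$

Now put $\delta=\eta/(5\kappa_1)$ and $\varepsilon=\delta/(a(Z+1))$. Let $\tilde E_0$ and $\tilde E$ be the maps of section 2 for the vector $\tilde q$. On the cube $\|z-z^*\|\le\eta/2$, we have $\tilde E_0(z)=J(s)(z-z^*)$ and, by (2.3), $\|\tilde E-\tilde E_0\|\le\delta$. On its boundary, therefore, $\|\tilde E\|\ge\eta/(2\kappa_1)-\delta>\delta$. The connected set $\{z:\|\tilde E(z)\|\le\delta\}$ contains $z^*$, so it lies inside this cube.

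By Theorem 2.1 and Lemma 3.1, Algorithm 3.1 finds a point of this set in

$$\kappa(\varepsilon,\varphi)^{O(1)}=\exp(O(\varphi^{-2}L\log^2n))$$

operations. This point lies in the same affine piece of $\tilde E_0$ as $z^*$. One linear solve now gives $z^*$. $\square$

## 5. Conclusions

For an integer $P_0$-matrix, severe ill-conditioning of the smoothed Jacobians can occur only across a cut of small rank. This gives a quasi-polynomial approximation method when the matrix expands. It gives a subexponential one for every pattern with $n^{2-\Omega(1)}$ nonzeros. Both statements assume polynomial bounds on the data, on $1/\tau$, and on the $\tau$-solutions. When the rows have a bounded number of nonzeros, Theorem 3.2 remains subexponential even if these quantities are as large as $\exp(n^{1-c})$ for a fixed $c>0$. Apart from $R$, the bounds of section 3 do not depend on $B$ or $p$.

Two questions remain open. First, we do not obtain a subexponential worst-case algorithm for the exact $P$-matrix LCP, since exactness may require $L$ of order $n$ or larger. Second, dense matrices that are not expanding are not covered, since a cut of small rank then need not give a small separating set. The step sizes above were chosen for the worst-case analysis, and we make no claim about practical performance.
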